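# How Much of the Gram Matrix Does the Kernel Trace Distance Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel trace distance compares two distributions through the Schatten 1-norm of the difference of their RKHS density operators. Its plug-in estimator reads the whole Gram matrix. We determine how many kernel evaluations are needed. For every spectrum $(\lambda_i)$, we give a tuning-free Nyström estimator whose error is at most of order $\rho_n=\sum_i\min(\lambda_i,\sqrt{\lambda_i/n})$ and which reads a fraction $O(\rho_n^2)$ of the Gram matrix. We then prove lower bounds against all adaptive randomised procedures. When $\lambda_i=O(i^{-\alpha})$, accuracy $\varepsilon$ costs $\Theta(\varepsilon^{-2})$ evaluations if $\alpha>2$, and $\varepsilon^{-2/(\alpha-1)}$ up to logarithms if $1<\alpha\le2$. In rank $r$, it costs $r^2/\varepsilon^2$ up to logarithms of $r$ once $\varepsilon\lesssim r^{-1/2}$. We also obtain the minimax rate jointly in the numbers of samples and of evaluations.

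## 1 INTRODUCTION

Castellanos, Korba, Mozharovskyi and Janati (2025) introduced the kernel trace distance $d_{KT}$ and placed it between a Maximum Mean Discrepancy (MMD) and a Wasserstein distance. When the eigenvalues of the density operator decay like $i^{-\alpha}$, they proved that the empirical measure converges at rate $n^{-1/2+1/(2\alpha)}$. Their algorithm diagonalises a signed version of the full Gram matrix, so their guarantee for accuracy $\varepsilon$ uses about $\varepsilon^{-4\alpha/(\alpha-1)}$ kernel evaluations.

They leave three directions open: Nyström acceleration, a better dependence on $\alpha$, and minimax lower bounds. All three are parts of one question: *how accurately can $d_{KT}$ be estimated from $n$ samples and $q$ kernel evaluations?* We show that, up to logarithms, the answer is
$$n^{-\min(1/2,\;1-1/\alpha)}+q^{-\min(1/2,\;(\alpha-1)/2)}.$$
Full statistical accuracy therefore costs about $n^{\max(1,2/\alpha)}$ evaluations. A bounded number of evaluations per sample suffices for $\alpha>2$, and no method achieves this for $\alpha<2$.

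**Related works.** Cesa-Bianchi et al. (2015) studied budgets of kernel evaluations in supervised learning. Standard Nyström methods compare every point with every landmark (Musco and Musco, 2017; Chen et al., 2025). We select landmarks with the rejection sampler of Epperly and Moreno (2023) for randomly pivoted Cholesky. Lemma A.1 is a residual bound of the kind used to analyse that algorithm; see also Epperly (2026). To avoid most comparisons, we adapt the randomised truncation of Rhee and Glynn (2015), with a stopping rule that depends on the point.

Our lower bounds use moment matching (Lepski et al., 1999), in the size-biased form of Wu and Yang (2019). The closest construction we know in the literature is that of Yang (2026), who combines matched spectra with Gaussian smoothing to bound the size of linear sketches for the nuclear norm. There the measurements are fixed in advance and the matrix is unconstrained. Here the matrix must be a Gram matrix and the queries are adaptive. We handle adaptivity with an inequality in the tradition of Schramm and Steif (2010) and Sherstov et al. (2021), together with the low-degree calculation of Kunisky et al. (2019). The sample lower bound for $\alpha<2$ is a reduction from Valiant and Valiant (2011).

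**Contributions.**

(i) For every spectrum, we reach error $O(\rho_n)$ with $O(n^2\rho_n^2)$ evaluations, with absolute constants.

(ii) We prove two lower bounds on evaluations, one at constant accuracy and one at high accuracy in finite rank.

(iii) We deduce the minimax rate under polynomial decay, and its analogue for the kernel Bures distance when $\alpha<2$.

**Organisation of the paper.** Section 2 defines the model and the estimator. Section 3 states the lower bounds, and Section 4 the minimax rates. Full proofs are in Appendix A.

## 2 Kernel Trace Distance on a Budget

### 2.1 Background

Let $k$ be a positive semidefinite kernel with a measurable feature map $\varphi$ into a separable real RKHS. We write $\|\cdot\|_p$ for Schatten norms. The following is assumed throughout.

**Assumption 1.** $k(x,x)=1$ for all $x$.

The density operator $\Sigma_\mu=\int\varphi(x)\varphi(x)^*\,d\mu(x)$ has eigenvalues $\lambda_1\ge\lambda_2\ge\dots$ summing to one. We set
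$$\rho_n(\mu)=\sum_i\min\big(\lambda_i,\sqrt{\lambda_i/n}\big)\in[n^{-1/2},1].$$
With $F=\|\Sigma_\mu^{1/2}\Sigma_\nu^{1/2}\|_1$ the fidelity, the kernel trace and kernel Bures distances are
$$d_{KT}(\mu,\nu)=\|\Sigma_\mu-\Sigma_\nu\|_1,\qquad d_{KBW}(\mu,\nu)=\sqrt{2-2F}.$$
The Fuchs–van de Graaf inequalities read
$$d_{KBW}^2\le d_{KT}\le2\sqrt{1-F^2}\le2d_{KBW}.\tag{1}$$

### 2.2 Definition

**Definition 2.1.** An *$(n,q)$-procedure* has $n$ independent samples from each of $\mu$ and $\nu$, which it sees only through the kernel. It may name two samples and receive their exact kernel value, at most $q$ times. Its choices may be random and may depend measurably on earlier answers. All other computation is free.

The *minimax error* over a class of triples $(k,\mu,\nu)$ is the infimum of the $\varepsilon$ for which some procedure is within $\varepsilon$ of $d_{KT}(\mu,\nu)$ with probability at least $2/3$ on every triple in the class.

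### 2.3 Computation from few kernel evaluations

Let $n=2^J\ge2$. The following algorithm estimates $\Sigma_\mu$ from fewer than $2n$ samples.

**Step 1: landmarks.** Let $Q_t$ be the projector onto the orthogonal complement of the features of the landmarks kept up to time $t$, with $Q_0=I$. For $t=1,\dots,n-1$, draw $X_t\sim\mu$ and $U_t$ uniform on $(0,1)$. Keep $X_t$ if $\|Q_{t-1}\varphi(X_t)\|^2>U_t$.

To run this test, compute the Gram–Schmidt coordinates of $\varphi(X_t)$ along the landmarks, in order. Each coordinate costs one kernel evaluation. Reject as soon as the squared residual is at most $U_t$.

**Step 2: levels.** For $0\le j<J$, level $j$ consists of the $m_j$ landmarks kept at times $2^j\le t<2^{j+1}$. Note that $m_0=1$. Set
$$S=\sum_j2^{-j/2}m_j,\qquad\omega_j=2^{-j/2}m_j/S.$$
For a point $x$, define
$$v_j=(Q_{2^j-1}-Q_{2^{j+1}-1})\varphi(x),\qquad r_j=1-\sum_{i<j}\|v_i\|^2,\qquad p_j=\min\Big(1,\min_{i\le j,\ \omega_i>0}\frac{r_i}{\omega_i}\Big).$$
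The sequence $p_j$ is nonincreasing, and $p_j$ is known before level $j$ is read.

**Step 3: truncation.** Draw a fresh $x\sim\mu$ and a uniform $U$. Compute $v_0,v_1,\dots$ for as long as $U<p_j$. Form
$$\sum_{i,j}\xi_{\max(i,j)}\,v_iv_j^*,\qquad\xi_j=\mathbb 1\{U<p_j\}/p_j,\tag{2}$$
with $0/0=0$. The estimate $\widehat\Sigma_\mu$ is the average of $n$ independent draws of (2), all using the same landmarks.

We run the algorithm independently for $\nu$ and evaluate the kernel between the two sets of landmarks. This determines $\widehat d=\|\widehat\Sigma_\mu-\widehat\Sigma_\nu\|_1$.

**Theorem 2.2.** *There is an absolute constant $C$ such that $\mathbb E\|\widehat\Sigma_\mu-\Sigma_\mu\|_1\le C\rho_n(\mu)$ for all $k$ and $\mu$. With $\rho_n=\rho_n(\mu)+\rho_n(\nu)$,*
$$\mathbb E\,|\widehat d-d_{KT}(\mu,\nu)|\le C\rho_n,\qquad\mathbb E[\text{number of kernel evaluations}]\le Cn^2\rho_n^2.$$

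A point stops early when the first landmarks already explain it well. The choice of $p_j$ gives $\sum_j\|v_j\|^2/p_j\le2$ at every point, which controls the variance added by truncation. See Appendix A.1.

## 3 Lower bounds

### 3.1 Comparison with other distances

Castellanos et al. show that $\mathrm{MMD}_{k^2}\le d_{KT}\le2W_{c_k}$, where $c_k=\sqrt{2-2k}$. Take two clouds of $m$ points and a fixed additive accuracy. Subsampling estimates the MMD with $O(1)$ evaluations. The Wasserstein distance can be estimated with $O(m^{2-c})$ evaluations, where $c>0$ depends on the accuracy (Beretta and Rubinstein, 2024). The distance between them is harder than both.

**Theorem 3.1.** *Let $\mu,\nu$ be uniform on two lists of $m$ points, accessed through the entries of their joint Gram matrix. For every $\delta\in(0,1)$ there is $c_\delta>0$ such that, for large $m$, each of the following tasks needs more than $c_\delta m^2/\log^9m$ adaptive queries to succeed with probability $2/3$:*

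*(i) distinguishing $d_{KT}(\mu,\nu)\le\delta$ from $d_{KT}(\mu,\nu)\ge2-\delta$;*

*(ii) estimating $d_{KT}(\mu,\nu)$ within $1/3$ for the Gaussian kernel $\exp(-\|x-y\|^2/2)$ on $\mathbb R^{2m}$.*

*Sketch of proof.* The Gram matrix is a sum of random rank-one terms plus Gaussian noise. The weights of these terms follow one of two laws with about $2\log m$ common moments. We change the weights one at a time. The acceptance probability is a power series in the weight being changed. Its low-degree terms cancel by moment matching, and its high-degree terms are small by hypercontractivity. See Appendices A.2 and A.3.

### 3.2 Finite rank

In rank $r$ we have $\rho_n(\mu)\le\sqrt{r/n}$, so Theorem 2.2 uses $O(r/\varepsilon^2)$ samples and $O(r^2/\varepsilon^2)$ evaluations. One might hope to pay $r^2$ once to learn the geometry, and then a constant per sample. The next result rules this out.

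**Theorem 3.2.** *There is an absolute $c>0$ such that the following holds for large $m$, all $0<\varepsilon\le c/\sqrt m$ and all $n$. Consider the triples whose two density operators have rank at most $2m$ and eigenvalues at most $1/m$. Any $(n,q)$-procedure with accuracy $\varepsilon$ on this class has*
$$q\ge\frac{c\,m^2}{\varepsilon^2\log^9m}.$$

The proof is in Appendix A.4. The result also applies to exponential decay $\lambda_i\le e^4\tau e^{-\tau i}$ with $\tau$ small. Taking $m=\lceil1/\tau\rceil$, Theorems 2.2 and 3.2 show that accuracy $\varepsilon\le c\sqrt{\tau}/2$ costs $(\tau\varepsilon)^{-2}$ evaluations, up to a factor $O(\log^9(1/\tau))$.

## 4 Statistical Properties

**Assumption P (Polynomial).** For some $\alpha>1$ and $A\ge1$, the eigenvalues of both $\Sigma_\mu$ and $\Sigma_\nu$ satisfy $\lambda_i\le Ai^{-\alpha}$.

Let $\mathcal R(n,q)$ be the minimax error over this class.

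**Theorem 4.1.** *Let $n,q\ge2$. With constants $c,C>0$ depending only on $\alpha$ and $A$:*

- *If $\alpha>2$, then $c\min(n,q)^{-1/2}\le\mathcal R(n,q)\le C\min(n,q)^{-1/2}$.*
- *If $\alpha=2$, the same holds with an extra factor $\log^2\min(n,q)$ in the upper bound.*
- *If $1<\alpha<2$, then*
$$c\Big[(n\log n)^{-1+\frac1\alpha}+(q\log^9q)^{-\frac{\alpha-1}2}\Big]\le\mathcal R(n,q)\le C\Big[n^{-1+\frac1\alpha}+q^{-\frac{\alpha-1}2}\Big].\tag{3}$$

*Sketch of proof.* The upper bounds follow from Theorem 2.2. For the lower bound in $q$, Assumption P leaves room for an arbitrary cloud of $m$ points with total mass of order $m^{1-\alpha}$. We place the instance of Theorem 3.1 there, with $m$ slightly larger than $\sqrt q$. See Appendix A.5.

The lower bound in $q$ in (3) holds even for the Gaussian kernel in unrestricted dimension. The lower bounds also hold under the two-sided decay $\underline Ai^{-\alpha}\le\lambda_i\le\bar Ai^{-\alpha}$ of Castellanos et al., for suitable constants depending on $\alpha$.

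**Corollary 4.2.** *For $1<\alpha<2$, the minimax error for $d_{KBW}$ lies between constant multiples of the square roots of the two sides of (3).*

The optimal sample rate for $d_{KBW}$ in this range is thus $n^{-1/2+1/(2\alpha)}$ up to logarithms. This is the square of the rate obtained by Castellanos et al.

## 5 Conclusion

A fraction $O(\rho_n^2)$ of the Gram matrix always suffices for accuracy $O(\rho_n)$. This is optimal up to logarithms under polynomial decay, and in finite rank at high accuracy. We have not determined the logarithmic factors, the cost in rank $r$ when $r^{-1/2}\ll\varepsilon\ll1$, or the Bures rate for $\alpha>2$. The lower bounds on $q$ concern access through the kernel, and do not restrict methods that use the coordinates of the points.

## References

- L. Beretta, A. Rubinstein. Approximate Earth Mover's Distance in truly-subquadratic time. STOC, 2024.
- C. Canonne, A. Jain, G. Kamath, J. Li. The price of tolerance in distribution testing. COLT, 2022.
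- A. Castellanos, A. Korba, P. Mozharovskyi, H. Janati. Kernel trace distance: quantum statistical metric between measures through RKHS density operators. arXiv:2507.06055, 2025.
- N. Cesa-Bianchi, Y. Mansour, O. Shamir. On the complexity of learning with kernels. COLT, 2015.
- Y. Chen, E. Epperly, J. Tropp, R. Webber. Randomly pivoted Cholesky: practical approximation of a kernel matrix with few entry evaluations. *Comm. Pure Appl. Math.*, 2025.
- E. Epperly. A new analysis of the randomly pivoted Cholesky algorithm. arXiv:2608.20633, 2026.
- E. Epperly, E. Moreno. Kernel quadrature with randomly pivoted Cholesky. NeurIPS, 2023.
- D. Kunisky, A. Wein, A. Bandeira. Notes on computational hardness of hypothesis testing. arXiv:1907.11636, 2019.
- O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.
- C. Musco, C. Musco. Recursive sampling for the Nyström method. NeurIPS, 2017.
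- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- R. Powers, E. Størmer. Free states of the canonical anticommutation relations. *Comm. Math. Phys.*, 1970.
- C.-H. Rhee, P. Glynn. Unbiased estimation with square root convergence for SDE models. *Oper. Res.*, 2015.
- O. Schramm, J. Steif. Quantitative noise sensitivity and exceptional times for percolation. *Ann. of Math.*, 2010.
- A. Sherstov, A. Storozhenko, P. Wu. An optimal separation of randomized and quantum query complexity. STOC, 2021.
- G. Valiant, P. Valiant. Estimating the unseen: an $n/\log n$-sample estimator for entropy and support size, shown optimal via new CLTs. STOC, 2011.
- Y. Wu, P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 2019.
- L. F. Yang. Near-optimal bounds for sketching the Schatten norms. arXiv:2608.22247, 2026.

## A PROOFS

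### A.1 The estimator (proof of Theorem 2.2)

Write $\Sigma=\Sigma_\mu$ and $\rho_n=\rho_n(\mu)$. Let $\mathcal F_t$ be the history of Step 1 up to time $t$.

**Lemma A.1.** $\mathbb E[Q_{s+t}\mid\mathcal F_s]\preceq(I+t\Sigma)^{-1}$.

*Proof.* Given the current projector $Q$, a point $x$ is kept with probability $r=\|Q\varphi(x)\|^2$. It then removes $Q\varphi(x)\varphi(x)^*Q/r$ from $Q$. The expected decrease is therefore $Q\Sigma Q$.

Let $M_t=\mathbb E[Q_{s+t}\mid\mathcal F_s]$. Since $Q\mapsto\langle Qv,\Sigma Qv\rangle$ is convex for each $v$, Jensen's inequality gives $M_{t+1}\preceq M_t-M_t\Sigma M_t$.

Put $V_t=I+t\Sigma$ and suppose $M_t\preceq V_t^{-1}$, which is true for $t=0$. Then $M_tV_tM_t\preceq M_t$, so
$$M_{t+1}\preceq2M_t-M_tV_{t+1}M_t\preceq V_{t+1}^{-1}.$$
The last step is the expansion of $(M_t-V_{t+1}^{-1})V_{t+1}(M_t-V_{t+1}^{-1})\succeq0$. ∎

**Size of the levels.** Let $T_t=\operatorname{Tr}(\Sigma Q_t)$, which is nonincreasing in $t$. Define
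$$R_j=T_{2^j-1}=\int r_j\,d\mu,\qquad b_j=\sum_i\min(\lambda_i,2^{-j})\ge2^{-j}.$$
Since $1+t\lambda_i\ge\max(1,(t+1)\lambda_i)$, Lemma A.1 gives
$$\mathbb E[T_{s+t}\mid\mathcal F_s]\le\sum_i\min\big(\lambda_i,1/(t+1)\big).$$
Applying this twice, for $j\ge1$ we get $\mathbb ER_j^2\le\mathbb E[T_{2^{j-1}-1}T_{2^j-1}]\le4b_j^2$. The bound also holds for $j=0$, where $R_0=b_0=1$.

Each of the $2^j$ proposals of level $j$ is kept with conditional probability at most $R_j$. Hence
$$\mathbb Em_j^2\le2^j\,\mathbb ER_j+4^j\,\mathbb ER_j^2\le6\cdot4^jb_j^2.$$
Summing geometric series gives $\sum_{j<J}2^{j/2}\min(\lambda,2^{-j})\le7\min(\lambda\sqrt n,\sqrt\lambda)$ for every $\lambda\ge0$. With $S'=\sum_j2^{j/2}R_j$, Minkowski's inequality yields
$$\|S\|_{L^2}\le21\sqrt n\,\rho_n,\qquad\|S'\|_{L^2}\le14\sqrt n\,\rho_n.\tag{4}$$

**Bias.** Let $Q=Q_{n-1}$ and $P=I-Q$. If $p_j=0$, then $v_j=0$. So, given the landmarks, (2) has mean $P\Sigma P$. We have $\Sigma-P\Sigma P=Q\Sigma+P\Sigma Q$. With $\psi_i$ the eigenvectors of $\Sigma$, Lemma A.1 gives
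$$\mathbb E\|\Sigma-P\Sigma P\|_1\le2\sum_i\lambda_i\,\mathbb E\|Q\psi_i\|\le2\sum_i\frac{\lambda_i}{\sqrt{1+(n-1)\lambda_i}}\le2\rho_n.$$

**Variance.** We have $1/p_j\le1+\sum_{i\le j}\omega_i/r_i$ whenever $v_j\ne0$. Also $\sum_{j\ge i}\|v_j\|^2\le r_i$. Exchanging the sums,
$$\sum_j\|v_j\|^2/p_j\le1+\sum_i\omega_i=2.\tag{5}$$
Write (2) as $\sum_i(H_i+H_i^*)$, where
$$H_i=v_i\Big(\tfrac12\xi_iv_i+\sum_{j>i}\xi_jv_j\Big)^*.$$
Condition on the landmarks. The $v_j$ are orthogonal, so (5) gives $\mathbb E\|H_i\|_2^2\le2\,\mathbb E\|v_i\|^2\le2R_i$. Every draw of $H_i$ has its range in the same space of dimension $m_i$. The centred average of $n$ draws thus has expected trace norm at most $\sqrt{2m_iR_i/n}$. By Cauchy–Schwarz,
$$\mathbb E\big[\|\widehat\Sigma_\mu-P\Sigma P\|_1\mid\mathcal F_{n-1}\big]\le2\sum_i\sqrt{2m_iR_i/n}\le2\sqrt{2SS'/n}.$$
By (4), the right side has expectation $O(\rho_n)$. The bound on $\widehat d$ follows from the triangle inequality.

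**Cost.** In Step 1, $X_t$ is compared with a landmark of level $j$ only if $U_t<r_j(X_t)$. Its expected cost is at most $\mathbb E\sum_jm_jR_j\le\mathbb E[SS']$.

In Step 3, the expected cost of a sample is at most $\mathbb E\sum_{j:m_j>0}m_jR_j/\omega_j\le\mathbb E[SS']$.

By (4), the two steps cost $O(n^2\rho_n^2)$ in total. There are at most $\sqrt n\,S$ landmarks. Comparing the two independent sets of landmarks therefore costs $O(n^2\rho_n(\mu)\rho_n(\nu))$ in expectation. ∎

### A.2 Two random Gram matrices

Fix $\eta\in(0,1/10]$ and take $m$ large in terms of $\eta$. Set
$$N=2m,\qquad\kappa=\lceil2\log m\rceil,\qquad L=1+\kappa^2/\eta^2,\qquad D=\lceil\eta^2m\rceil.$$

**Lemma A.2.** *There are random variables $A_0,A_1\in[0,L]$ with mean $1$ and the same first $\kappa$ moments, such that $\big|\mathbb E|A_h-1|-2h\big|\le4\eta$ for $h=0,1$.*

*Proof.* For a polynomial $P$ of degree at most $\kappa$, Markov's inequality for derivatives gives
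$$|P(1)-P(1/\eta)|\le\frac1\eta\cdot\frac{2\kappa^2}{L-1}\sup_{[1,L]}|P|=2\eta\sup_{[1,L]}|P|.$$
By Hahn–Banach, $P\mapsto P(1)-P(1/\eta)$ is represented by a signed measure $\sigma_+-\sigma_-$ on $[1,L]$ of total variation at most $2\eta$. Taking $P=1$ shows that both parts have the same mass $s\le\eta$. The probability measures
$$\pi_0=\frac{\delta_1+\sigma_-}{1+s},\qquad\pi_1=\frac{\delta_{1/\eta}+\sigma_+}{1+s}$$
have the same first $\kappa$ moments.

Give $A_h$ the law $a^{-1}\pi_h(da)$ on $[1,L]$, with the remaining mass at $0$. The means are $1$ and the moments match. Finally, $\mathbb E|A_h-1|=2-2\int a^{-1}d\pi_h$. The integral lies in $[1-\eta,1]$ for $h=0$ and in $[0,2\eta]$ for $h=1$. ∎

**Construction.** Under hypothesis $h$, draw independent copies $a_1,\dots,a_D$ of $A_h$, with average $\bar a$. Draw independent uniform vectors $g_1,\dots,g_D\in\{\pm1\}^N$. Let $u_t$ be $g_t$ with its first $m$ coordinates multiplied by $\sqrt{a_t}$. Let $Z$ be an independent symmetric matrix with zero diagonal and independent standard Gaussian entries above it. Define
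$$G=\frac1D\sum_tu_tu_t^\top,\qquad W=Z+\frac{\sqrt N}\eta(G-\operatorname{diag}G),\qquad K=I+\frac{\eta\,W}{(1+5\eta)\sqrt N}.$$
Set also $\widetilde K_{ii'}=\exp(K_{ii'}-1)$. If $K$ is the Gram matrix of unit vectors in $\mathbb R^N$, then $\widetilde K$ is their Gaussian kernel matrix.

Let $\Gamma=\operatorname{diag}(I_m,-I_m)$. For vectors $z_i$ with Gram matrix $M$, put
$$d(M)=\frac1m\Big\|\sum_i\Gamma_{ii}z_iz_i^*\Big\|_1=\frac1m\|M^{1/2}\Gamma M^{1/2}\|_1.$$
When $M$ has unit diagonal, this is $d_{KT}$ between the two halves of the list. We use two bounds:
$$|d(M)-d(M')|\le\frac{\sqrt{\operatorname{Tr}M}+\sqrt{\operatorname{Tr}M'}}m\,\|M-M'\|_1^{1/2},\tag{6}$$
$$|d(M+M')-d(M)-d(M')|\le\frac2m\|M^{1/2}\Gamma M'^{1/2}\|_1.\tag{7}$$
The first follows from Hölder's inequality and the inequality $\|M^{1/2}-M'^{1/2}\|_2^2\le\|M-M'\|_1$ of Powers and Størmer (1970). For the second, realise $M+M'$ by direct sums of vectors and remove the two off-diagonal blocks of the resulting operator.

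**Lemma A.3.** *Under hypothesis $h$, with probability at least $0.98$, we have $\bar a\le2$, $K\succ0$ and*
$$d(K)=2h+O(\sqrt\eta),\qquad d(\widetilde K)=\frac{2(e-2)+2h}e+O(\sqrt\eta),$$
*with absolute implied constants.*

*Proof.* With probability $1-o(1)$, we have $\|Z\|_\infty\le3\sqrt N$. Also with probability $1-o(1)$, both $\bar a$ and $D^{-1}\sum_t|a_t-1|$ are within $\eta$ of their means, since $L^2/D\to0$. On these events,
$$(1+5\eta)K-G=5\eta I+(I-\operatorname{diag}G)+\eta Z/\sqrt N$$
lies between $\eta I$ and $9\eta I$. Hence $K\succ0$ and $\|K-G\|_1\le14\eta N$.

The vectors $z_i=(u_t(i))_t/\sqrt D\in\mathbb R^D$ have Gram matrix $G$. The matrix $m^{-1}\sum_i\Gamma_{ii}z_iz_i^\top$ has diagonal entries $(a_t-1)/D$. Its other entries have second moment $2/(mD^2)$, so its off-diagonal part has expected trace norm at most $\sqrt{2D/m}\le2\eta$. With probability at least $0.99$, that norm is at most $200\eta$. Then $d(G)=2h+O(\eta)$, and (6) gives the claim for $K$.

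For $\widetilde K$, write
$$e\widetilde K=\mathbf 1\mathbf 1^\top+K+(e-2)I+E.$$
Here $E$ has zero diagonal, and $|E_{ii'}|\le K_{ii'}^2$ when $K\succ0$. Given the weights, an off-diagonal entry of $G$ is a Rademacher sum of variance at most $L^2/D$. Hence $\mathbb EK_{ii'}^4=O(L^4/D^2)$. Outside an event of probability $o(1)$, it follows that $\|E\|_1\le\sqrt N\|E\|_2\le\eta N$. By (6),
$$e\,d(\widetilde K)=d\big(\mathbf 1\mathbf 1^\top+G+(e-2)I\big)+O(\sqrt\eta).$$

We now apply (7) twice. Separating $(e-2)I$ costs $O(\eta)$, because $\mathbf 1\mathbf 1^\top+G$ has rank at most $D+1$ and trace at most $3N$. Separating $\mathbf 1\mathbf 1^\top$ from $G$ costs at most $2\|G^{1/2}\Gamma\mathbf 1\|/m$. This tends to $0$ in probability, because $\mathbb EG=I$. We conclude with $d(I)=2$ and $d(\mathbf 1\mathbf 1^\top)=0$. ∎

### A.3 Adaptive queries (proof of Theorem 3.1)

We use two standard hypercontractive inequalities (O'Donnell, 2014, Chapters 9 and 11).

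- **Nelson.** If $\phi$ is a function of a standard Gaussian, with coefficients $\hat\phi(j)$ in the orthonormal Hermite basis, then $\sum_jt^j\hat\phi(j)^2\le\|\phi\|_{L^{1+t}}^2$ for $t\in[0,1]$.
- **Bonami.** If $P$ is a polynomial of degree two in independent uniform signs, then $\|P\|_{L^\ell}\le\ell\|P\|_{L^2}$ for integers $\ell\ge1$.

**Lemma A.4.** *Let a deterministic procedure adaptively read some of finitely many independent standard Gaussians, and output a bounded value $f$. For a multi-index $\beta$, let $\hat f(\beta)$ be the Hermite coefficient, and let $\pi_\beta$ be the probability that every variable in the support of $\beta$ is read. Then $\hat f(\beta)=0$ whenever $\pi_\beta=0$, and*
$$\sum_{\beta:\ \pi_\beta>0}17^{-|\beta|}\,\pi_\beta^{-8/9}\,\hat f(\beta)^2\le\mathbb Ef^2.$$

*Proof.* We may assume that no variable is read twice. We induct on the maximal number of queries. With no query, $f$ is constant and the claim holds.

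Otherwise, let $Z_1$ be the first variable read. Given $Z_1=z$, the rest of the procedure has coefficients $\phi_\beta(z)$ and probabilities $\pi_\beta(z)$, where $\beta$ indexes the other variables. Then $\hat f(j,\beta)=\hat\phi_\beta(j)$ and $\pi_{(j,\beta)}=\mathbb E\pi_\beta(Z_1)$ for all $j\ge0$. By induction, $\phi_\beta$ vanishes wherever $\pi_\beta(\cdot)$ does. Nelson's and Hölder's inequalities give
$$\sum_j17^{-j}\hat f(j,\beta)^2\le\|\phi_\beta\|_{L^{18/17}}^2\le\big(\mathbb E\pi_\beta(Z_1)\big)^{8/9}\;\mathbb E\frac{\phi_\beta(Z_1)^2}{\pi_\beta(Z_1)^{8/9}}.$$
This proves the vanishing claim. For the other indices, divide by the first factor on the right and multiply by $17^{-|\beta|}$. Sum over $\beta$ and apply the induction hypothesis inside the expectation. ∎

The next proposition allows each entry to be observed in several weak pieces. Theorem 3.2 needs this generality.

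**Proposition A.5.** *Let $s_1,s_2,\dots$ be finitely many numbers in $[0,\bar s]$ with sum at most $1$. For $i<i'$, let*
$$O_{ii',j}=Z_{ii',j}+\sqrt{s_j}\,\frac{\sqrt N}\eta\,G_{ii'},$$
*where the $Z_{ii',j}$ are standard Gaussians, independent of each other and of $G$. There is $c_\eta>0$ with the following property. If a randomised procedure adaptively reads at most $q'$ of these variables and $q'\bar s\le c_\eta m^2/\log^9m$, then its acceptance probabilities under $h=0$ and $h=1$ differ by at most $2/m$.*

*Proof.* Change the laws of $a_1,\dots,a_D$ one at a time. Since $D\le m$, it suffices to bound each change by $2/m^2$.

Condition on the procedure's randomness and on all the other pairs $(a_t,g_t)$. These contribute a fixed shift, which we absorb into the procedure. We are left with a deterministic procedure $f$, with values in $\{0,1\}$, applied to a standard Gaussian vector shifted by
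$$b_{ii',j}=\theta\sqrt{s_j}\,u(i)u(i'),\qquad\theta=\frac{\sqrt N}{\eta D}.$$
Here $u$ is built from one weight $a$ and one sign vector $g$. Note that $\theta^2N\le4\eta^{-6}$.

Expanding the Gaussian likelihood ratio in Hermite polynomials, the acceptance probability given $a$ is $\sum_{\ell\ge0}P_\ell(a)$, where
$$P_\ell(a)=\sum_{|\beta|=\ell}\hat f(\beta)\,c_\beta(a),\qquad c_\beta(a)=\frac{\mathbb E_g\,b^\beta}{\sqrt{\beta!}}.$$
View $\beta$ as a multigraph on $\{1,\dots,N\}$. The coefficient $c_\beta$ vanishes unless all degrees are even. In that case it equals $c_\beta(1)$ times a power of $a$ with integer exponent at most $|\beta|$. Thus $P_\ell$ is a polynomial of degree at most $\ell$, and $|c_\beta(a)|\le L^{|\beta|}|c_\beta(1)|$ on $[0,L]$.

Fix a set $\mathcal I$ of variables. Let $w_{ii'}$ be the sum of the $s_j$ over $(ii',j)\in\mathcal I$. Since $w_{ii'}\le1$, we have $\|w\|^2\le\min(N^2,|\mathcal I|\bar s)$. The coordinatewise product of two independent copies of $g$ is again uniform. The multinomial theorem and Bonami's inequality therefore give
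$$\sum_{|\beta|=\ell,\ \operatorname{supp}\beta\subseteq\mathcal I}c_\beta(1)^2=\frac{\theta^{2\ell}}{\ell!}\,\mathbb E\Big(\sum_{i<i'}w_{ii'}\,g(i)g(i')\Big)^\ell\le(e\theta^2\|w\|)^\ell.$$

Apply this first to the set of all variables. Then apply it to the set read by $f$ on an unshifted Gaussian input, and take expectations. We obtain
$$\sum_{|\beta|=\ell}c_\beta(1)^2\le(e\theta^2N)^\ell,\qquad\sum_{|\beta|=\ell}\pi_\beta\,c_\beta(1)^2\le\big(e\theta^2\sqrt{q'\bar s}\big)^\ell.$$
Cauchy–Schwarz with Lemma A.4, followed by Hölder's inequality, gives
$$P_\ell(a)^2\le(17L^2)^\ell\sum_{|\beta|=\ell}\pi_\beta^{8/9}c_\beta(1)^2\le\Big[68e\,\eta^{-6}L^2\Big(\frac{q'\bar s}{N^2}\Big)^{4/9}\Big]^\ell.$$

Since $L^2=O_\eta(\log^4m)$, a small enough $c_\eta$ ensures $|P_\ell|\le e^{-\ell}$ on $[0,L]$. The terms with $\ell\le\kappa$ have the same expectation under $A_0$ and $A_1$. The others contribute at most $2\sum_{\ell>\kappa}e^{-\ell}\le2/m^2$. ∎

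*Proof of Theorem 3.1.* Choose $\eta$ small in terms of $\delta$. By Lemma A.3, a procedure for (i) run on $K$ identifies $h$ with probability greater than $0.6$ under each hypothesis. The same holds for a procedure for (ii) run on $\widetilde K$, because the gap $2/e$ exceeds $2/3$. On invalid inputs we simply enforce the query budget.

Each off-diagonal entry of $K$ or $\widetilde K$ is a function of one entry of $W$. Proposition A.5 with the single weight $s_1=1$ rules out such a test within the stated budget. ∎

### A.4 Finite rank (proof of Theorem 3.2)

Fix $\eta$ so that Lemma A.3 gives $|d(K)-2h|\le1/100$. Let $K^\times$ and $W^\times$ be the upper right $m\times m$ blocks. The fidelity between the two halves of the list is $F=\|K^\times\|_1/m$. On the event of Lemma A.3, (1) gives $F\ge0.99$ if $h=0$ and $F\le0.1$ if $h=1$.

**The measures.** Put $\gamma=\varepsilon\sqrt m\le c$. For $i\le m<i'$, let
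$$B_{ii'}=2\Phi(\gamma W_{ii'})-1,$$
where $\Phi$ is the standard Gaussian distribution function.

Use the linear kernel on the unit sphere of $\mathbb R^{2m}$. A sample is $(\mathbf e_i+\sigma\mathbf e_{i'})/\sqrt2$, where the indices $i\le m<i'$ are uniform and $\sigma$ is a sign. Given the indices, $\sigma$ has mean $B_{ii'}$ under $\mu$ and mean $0$ under $\nu$. Then
$$\Sigma_\nu=\frac I{2m},\qquad\Sigma_\mu-\Sigma_\nu=\frac1{2m^2}\begin{pmatrix}0&B\\B^\top&0\end{pmatrix}.$$
Since $\|B\|_\infty\le m$, the triple belongs to the class. Moreover $d_{KT}(\mu,\nu)=\|B\|_1/m^2$.

We have $|2\Phi(x)-1-\sqrt{2/\pi}\,x|\le|x|^3$. Given weights with $\bar a\le2$, each entry of $W^\times$ is a standard Gaussian plus a Rademacher sum of variance at most $4\eta^{-4}$. Its sixth moment is thus $O(1)$. Using $\|\cdot\|_1\le\sqrt m\|\cdot\|_2$ and Markov's inequality, outside a further event of probability $0.01$,
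$$\|B-\sqrt{2/\pi}\,\gamma W^\times\|_1=O(\gamma^3m^{3/2}).$$
For $c$ small, this gives
$$|d_{KT}(\mu,\nu)-C_1\varepsilon F|\le\varepsilon,\qquad C_1=\frac{2(1+5\eta)}{\eta\sqrt\pi}>10.$$
An estimate within $\varepsilon$ therefore identifies $h$.

**Few signs are needed.** Call a comparison of two different samples a *hit* if they share an index. Any other such comparison returns $0$, whatever the signs. We claim that the expected number of samples involved in a hit is at most $12q/m$.

Fix one sample. Condition on $W$, on all other samples and on the procedure's randomness. Until its first hit, the sample is compared with a deterministic sequence of partners. After fewer than $m/2$ misses, its indices are uniform on a product of two sets of size greater than $m/2$. The next comparison is then a hit with probability at most $4/m$.

Each query involves two samples. So, in expectation, at most $8q/m$ samples are hit within their first $m/2$ comparisons. At most $4q/m$ samples take part in more than $m/2$ comparisons. This proves the claim.

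**Simulation.** Let $Y_{ii',j}=\gamma W_{ii'}+\zeta_{ii',j}$, with fresh standard Gaussians $\zeta_{ii',j}$. Given $W$, the signs of these variables are independent with means $B_{ii'}$.

A simulator draws all indices itself, as well as the signs of the samples from $\nu$. When a sample from $\mu$ is first hit, it receives the sign of the next unused $Y_{ii',j}$. This reproduces the answers exactly in law. We stop the simulator if it needs more than $q'=\lceil1200q/m\rceil$ variables, which has probability at most $0.01$. It still identifies $h$ with probability greater than $0.6$.

Given $G$, the vectors $(Y_{ii',j})_{j\le q'}$ are independent over pairs. Each is Gaussian with covariance $I+\gamma^2\mathbf 1\mathbf 1^\top$ and constant mean $\gamma\sqrt N\,G_{ii'}/\eta$. Multiply each vector by the inverse of the lower triangular Cholesky factor of this covariance. Up to known signs, this gives variables $O_{ii',j}$ as in Proposition A.5, with
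$$s_1+\dots+s_j=\gamma^2\,\mathbf 1^\top(I_j+\gamma^2\mathbf 1\mathbf 1^\top)^{-1}\mathbf 1=\frac{j\gamma^2}{1+j\gamma^2}.$$
Thus $s_j\le\gamma^2$ and $\sum_js_j\le1$. By triangularity, the first $j$ variables $O$ of a pair determine its first $j$ variables $Y$.

The simulator therefore reads at most $q'$ variables $O$. Proposition A.5 forces
$$1200\,q\varepsilon^2+1\ge q'\gamma^2>c_\eta m^2/\log^9m.\qquad∎$$

### A.5 Minimax rates (proofs of Section 4)

**Upper bounds.** Split the sum defining $\rho_n$ at $i=n^{1/\alpha}$. This gives the second column below. We run the algorithm with a power of two $n'$ of the order shown in the third.

| Decay | Bound on $\rho_n$ | Order of $n'$ |
|---|---|---|
| $\alpha>2$ | $Cn^{-1/2}$ | $\min(n,q)$ |
| $\alpha=2$ | $Cn^{-1/2}\log n$ | $\min(n,q)/\log^2\min(n,q)$ |
| $\alpha<2$ | $Cn^{-1+1/\alpha}$ | $\min(n,q^{\alpha/2})$ |

Take the implied constant small enough that $2n'\le n$ and the expected cost is at most $q/6$. Stop if the budget is exhausted. Two uses of Markov's inequality give the stated errors with probability $2/3$. If no such $n'\ge2$ exists, then $\min(n,q)$ is bounded and $d_{KT}\le2$ suffices.

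**Embedding a hard pair in the class.** Let $\mu',\nu'$ each have at most $m$ atoms. Add a point $o$ whose feature is orthogonal to all others, and set
$$w=2^{-\alpha}m^{1-\alpha},\qquad\mu=(1-w)\delta_o+w\mu',\qquad\nu=(1-w)\delta_o+w\nu'.$$
The $i$-th eigenvalue of any density operator is at most $1/i$. By rank-one interlacing, $\Sigma_\mu$ and $\Sigma_\nu$ satisfy $\lambda_{i+1}\le w/i\le(i+1)^{-\alpha}$ for $i\le m$, and their later eigenvalues vanish. So Assumption P holds. Moreover,
$$d_{KT}(\mu,\nu)=w\,d_{KT}(\mu',\nu'),\qquad d_{KBW}(\mu,\nu)=\sqrt w\,d_{KBW}(\mu',\nu').\tag{8}$$
We make three choices of $(\mu',\nu')$.

*(a) The parametric term.* Take two orthogonal atoms, $\nu'=(1/2,1/2)$ and $\mu'=(1/2+s,1/2-s)$. A procedure touches at most $n_0=\min(n,2q)$ samples from $\mu$, and each may be drawn when first touched. The transcript laws for $s$ and for $0$ therefore have Kullback–Leibler divergence $O(n_0s^2)$. Taking $s=c/\sqrt{n_0}$, Pinsker's inequality gives $\mathcal R(n,q)\ge c'n_0^{-1/2}$.

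*(b) The term in $q$.* Take the pair of Theorem 3.1(i), with $\delta=1/100$ and $m=\lceil C(q\log^9q)^{1/2}\rceil$. Samples are simulated by drawing list indices, and each kernel evaluation reads at most one entry of the Gram matrix. For $C$ large, Theorem 3.1 and (8) give $\mathcal R(n,q)\ge w/5$, which is of order $(q\log^9q)^{-(\alpha-1)/2}$.

*(c) The term in $n$.* We use the following result (Valiant and Valiant, 2011; see also Canonne et al., 2022). For large $m$, deciding with probability $0.6$ whether a distribution on $m$ points is at $\ell_1$ distance at most $1/100$ or at least $1/2$ from the uniform one needs $cm/\log m$ samples.

Take $m$ orthogonal atoms, with $\mu'$ unknown and $\nu'$ uniform. Then $d_{KT}(\mu',\nu')$ is their $\ell_1$ distance. With probability at least $0.99$, simulating $n$ samples from $\mu$ uses at most $100nw$ samples from $\mu'$. This is less than $cm/\log m$ when $m=\lceil C(n\log n)^{1/\alpha}\rceil$ with $C$ large. Hence $\mathcal R(n,q)\ge w/5$, which is of order $(n\log n)^{-1+1/\alpha}$. This completes the proof of Theorem 4.1. ∎

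**The two variants.** For the Gaussian kernel, use Theorem 3.1(ii) in (b), whose hard instances lie on the unit sphere. Let $o$ be a unit vector of $\mathbb R^{2m+1}$ orthogonal to those points, so that its kernel values with them all equal $1/e$. Neither the eigenvalue bound nor the first identity in (8) needs orthogonal features.

For two-sided decay, replace $\delta_o$ by a measure with masses proportional to $i^{-\alpha}$ on new atoms with orthonormal features, orthogonal to all others. This preserves (8) and gives $\lambda_i\asymp i^{-\alpha}$ with constants depending only on $\alpha$.

*Proof of Corollary 4.2.* In (b) and (c), inequality (1) gives $d_{KBW}(\mu',\nu')\le1/10$ in the near case and $d_{KBW}(\mu',\nu')\ge1/4$ in the far case. The lower bound follows from (8).

For the upper bound, let $\widehat\Sigma_\mu^+$ be the positive part of $\widehat\Sigma_\mu$. Since $\Sigma_\mu\succeq0$, the negative part has trace at most $\|\widehat\Sigma_\mu-\Sigma_\mu\|_1$. The Bures metric $d_{BW}$ on positive operators is at most the Hilbert–Schmidt distance between their square roots. The Powers–Størmer inequality then gives
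$$d_{BW}(\widehat\Sigma_\mu^+,\Sigma_\mu)^2\le\|\widehat\Sigma_\mu^+-\Sigma_\mu\|_1\le2\|\widehat\Sigma_\mu-\Sigma_\mu\|_1.$$
The same holds for $\nu$. We output $d_{BW}(\widehat\Sigma_\mu^+,\widehat\Sigma_\nu^+)$, which needs no further kernel evaluations, and conclude by Theorem 2.2 and the triangle inequality. ∎
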